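# The error floor of Krylov recycling in exponential timestepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential integrator can be made more accurate by dividing each step into substeps that reuse one Krylov subspace. As the number of substeps grows, the leading coefficient of the local error falls to a floor $E_m$, which depends on the dimension $m$ of the subspace. No update taken from that subspace can do better. We find the asymptotic size of this floor, in exact arithmetic, for reaction-diffusion equations with a nonlinear polynomial reaction and no-flow boundary conditions. On almost every box $\Omega$, and at almost every state in an explicit random family with analyticity width $a$,
$$E_m=m^{-2a^2/|\Omega|+o(1)}\ \text{ in two dimensions},\qquad E_m=e^{-(1+o(1))\sqrt{8a^3\log m/|\Omega|}}\ \text{ in three}.$$
These rates come from a sharp threshold for the frequencies captured by the Krylov subspace of a vector with exponentially decaying eigencomponents. We prove the threshold for self-adjoint operators with Weyl asymptotics in dimension at least two and polynomially separated eigenvalues. It also holds for their spectral discretisations with cutoff frequency $\Lambda$, provided $m\le\Lambda^{3/2}$.

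## 1. Introduction

Our concern is the time integration of semilinear systems
$$\frac{du}{dt}=Lu+F(t,u),\tag{1}$$
in which $L$ is a diffusion operator or a large matrix discretising one. Exponential integrators [1, 2] apply functions of $L$ to vectors, commonly by projection onto a Krylov subspace. The subspace is expensive to build, so it is natural to use it more than once. This has been done for several related vectors [3], for all stages of a step [4], and for two substeps [5].

Lord and Stone [6] recycle the subspace $\mathcal K_m=\mathcal K_m(L,g)$, where $g=u'(t_n)$, through $S$ substeps of the first order scheme ETD1. They show that as $S\to\infty$ the part of the leading error lying in $\mathcal K_m$ is removed. What remains is measured by
$$E_m=\operatorname{dist}(b,\mathcal K_m),\qquad b=\frac{d}{dt}F(t,u(t))\Big|_{t=t_n}.\tag{2}$$
They identify this quantity as the limit on recycling, but do not estimate it. We prove matching upper and lower bounds for $\log E_m$.

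The difficulty is that the subspace is generated by $g$ but has to approximate a different vector. For unbounded operators, the closure of a Krylov subspace is studied in [7], and the related question of density of polynomials on discrete sets in [8]. For the continuous weight $e^{-|x|}$, polynomial approximation is known to have logarithmic rates; see [9] and its references. The closest work is that of Kuijlaars [10] and of Beckermann and Kuijlaars [11, 12], which builds on Rakhmanov's constrained energy problem [13]. It finds the eigenvalues resolved by a Krylov subspace when $m$ is proportional to the size of the matrix, and [12] includes the effect of decaying eigencomponents. We take from that work the idea of comparing a density of polynomial zeros with the density of eigenvalues. Here, however, the operator is unbounded or $m$ is a vanishing fraction of its size, and the resolved frequencies are on a far smaller scale than most of the zeros.

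Suppose that the frequencies of $L$ are polynomially separated and obey Weyl's law in dimension $d\ge2$, and that the components of $g$ decay at the exact exponential rate $a$. We show that $\mathcal K_m$ captures all frequencies up to
$$(1+o(1))\,(a\log m/\Theta)^{1/(d-1)},$$
with an explicit constant $\Theta$, and that this is sharp (Theorem 3.8). We then deduce the rates in the abstract for equations such as Allen-Cahn, where $b$ and $g$ are determined by the same random state (Theorem 4.2). As in the analysis of [6], our statements concern the leading term of the local error.

Section 2 recalls the scheme and shows that $E_m$ limits every update from the subspace. Section 3 proves the threshold, and Section 4 applies it to reaction-diffusion equations. Section 5 works out the rates and compares them with one space dimension and with a rational Krylov subspace. The spectral assumption is checked for boxes in Appendix A.

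## 2. The recycling scheme and its error floor

Let $\mathcal K_m=\operatorname{span}\{g,Lg,\dots,L^{m-1}g\}$ with $m\ge2$. Let the columns of $V_m$ be an orthonormal basis, and put $H_m=V_m^TLV_m$ and $P_m=V_mV_m^T$. With $\delta t=\Delta t/S$ and $\varphi_1(z)=(e^z-1)/z$, the scheme of [6] is
$$u_{n+\frac{j+1}S}=u_{n+\frac jS}+\delta t\,V_m\varphi_1(\delta tH_m)V_m^T\big(Lu_{n+\frac jS}+F(t_n+j\delta t,u_{n+\frac jS})\big),\qquad 0\le j<S.$$
We take $u_n=u(t_n)$ and assume that $F$ and the solution are smooth. If $L$ is unbounded, we also assume that $u_n$ and $g$ lie in the domain of every power of $L$. In this section $m$ and $S$ are fixed as $\Delta t\to0$.

The last bracket equals $g+j\delta t(Lg+b)+O(\delta t^2)$. Since $g,Lg\in\mathcal K_m$, summing over $j$ gives the expansion found in [6],
$$u(t_n+\Delta t)-u_{n+1}=\frac{\Delta t^2}2\Big(I-\frac{S-1}SP_m\Big)b+O(\Delta t^3).\tag{3}$$

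**Lemma 2.1.** *We have $\|(I-\frac{S-1}SP_m)b\|^2=E_m^2+S^{-2}\|P_mb\|^2$, and*
$$\operatorname{dist}\big(u(t_n+\Delta t),\,u_n+\mathcal K_m\big)=\tfrac12\Delta t^2E_m+O(\Delta t^3).$$

*Proof.* The first identity is Pythagoras' theorem. The second follows from $u(t_n+\Delta t)-u_n=\Delta t\,g+\frac12\Delta t^2(Lg+b)+O(\Delta t^3)$. ∎

A lower bound on $E_m$ therefore applies to substeps of any number and length, with any inner integrator, as long as the update lies in $\mathcal K_m$. It does not apply to the second order corrector of [6], which leaves that space.

## 3. The frequencies captured by the Krylov subspace

**Assumption 3.1.** The operator $L$ is self-adjoint with simple eigenvalues. It has an orthonormal basis of eigenvectors, $Le_\xi=-\xi^2e_\xi$, indexed by a set of *frequencies* $\Sigma\subset[0,\infty)$. For an integer $d\ge2$ and positive constants $W,c,\nu$,
$$\mathcal N(t):=|\Sigma\cap[0,t]|=Wt^d+O((1+t)^{d-1}),\qquad |\xi-\xi'|\ge c(1+\xi)^{-\nu}\quad(\xi\ne\xi'\text{ in }\Sigma).$$

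**Assumption 3.2.** The components $g_\xi=\langle g,e_\xi\rangle$ are all nonzero, and $\xi^{-1}\log|g_\xi|\to-a$ as $\xi\to\infty$, where $0<a<\infty$.

To include matrices we allow a cutoff $\Lambda\le\infty$. We then restrict $L$ to the modes $\xi\le\Lambda$, and generate $\mathcal K_m$ from the projection of $g$ onto these modes. Write $\Pi_{[s,t]}$ for the projector onto the frequencies in $[s,t]$. With $I_k=\int_0^{\pi/2}\sin^kx\,dx$, define $\Theta$ and the threshold $R_*$ by
$$\Theta=\pi dWI_{d-1},\qquad \Theta R_*^{d-1}=a\log\min(m,\Lambda)+\frac{\pi m}\Lambda.\tag{4}$$

Elements of $\mathcal K_m$ have components $p(\xi^2)g_\xi$ with $\deg p<m$. We first write down a density for the zeros of a good polynomial $p$, and then realise it by a subset of $\Sigma$. Interpolation on this subset gives the upper bound, and a divided difference gives the lower bound.

### 3.1 A model density

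Fix $\alpha>0$ and $0<\varepsilon<1/10$. Let $M$ be large and $0\le\mu\le M^{3/2}$. Positive constants $c,C$ may change from line to line and may depend on $\alpha$ and $\varepsilon$. All estimates are uniform in $\mu$ as $M\to\infty$. Define $R$ and $D$ by
$$\Theta R^{d-1}=\alpha\log M+\frac{\pi\mu}{\varepsilon M}\log\frac1{1-\varepsilon},\qquad D=R^{d-1}\log R.\tag{5}$$
Then $R\to\infty$, $R=O(M^{1/2})$ and $D=o(M)$.

Put $\sigma(t)=dWt^{d-1}$ and $\beta(r)=2\pi^{-2}\Theta r^{d-1}$. Wallis' identity $(d-1)I_{d-1}I_{d-2}=\pi/2$ gives
$$\int_0^t\frac{t}{\sqrt{t^2-r^2}}\,d\beta(r)=\sigma(t).\tag{6}$$
The model density is $\rho=\rho_1+\rho_2$, where
$$\rho_1(t)=\mathbf 1_{t<M}\,\frac2\pi\int_t^M\frac{w(s)\,ds}{\sqrt{s^2-t^2}},\qquad w(s)=\frac\alpha\pi+\frac\mu{\varepsilon M}\mathbf 1_{s>(1-\varepsilon)M},$$
$$\rho_2(t)=\int_0^R\Big(\frac{t\,\mathbf 1_{t>r}}{\sqrt{t^2-r^2}}-1\Big)\,d\beta(r).$$
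For $\mu=0$, $\rho_1$ is the classical Ullman density of an exponential weight [14]. The correction $\rho_2$ removes mass from the low frequencies, where there are too few eigenvalues to carry it.

**Lemma 3.3.**

(a) *On $(0,R]$ we have $\rho(t)=\sigma(t)+O(1+|\log t|)$. On $[R,\infty)$ we have $0\le\rho\le CR^{d-1}$, and on $[R,M^{2/3}]$ we have $\rho\le\sigma(R)+C$.*

(b) *$\int_0^\infty\rho=\alpha M/\pi+\mu$ and $\int_M^\infty\rho=O(D)$.*

(c) *For $x\ge0$,*
$$\int_0^\infty\log|x^2-t^2|\,\rho(t)\,dt=\mathrm{const}+\Phi(x)+\psi(x),\qquad \Phi(x)=\pi\int_0^R\sqrt{(r^2-x^2)_+}\,d\beta(r).$$
*Here $\psi(x)\ge\alpha x$ if $x\le M$, and $\psi(x)\le\alpha x$ if either $x\le(1-\varepsilon)M$ or $\mu=0$.*

*Proof.* (a) The constant part of $w$ contributes $2\alpha\pi^{-2}\operatorname{arcosh}(M/t)$ to $\rho_1$. For $t\le M^{2/3}$ the other part differs from its value at $t=0$ by $O(\mu t^2/M^3)=O(1)$. So (5) gives
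$$\rho_1(t)=\beta(R)-2\alpha\pi^{-2}\log t+O(1),\qquad t\le M^{2/3}.$$
For all $t\ge1$ we have $0\le\rho_1(t)\le C(\log M+\mu/M)\le CR^{d-1}$. By (6), $\rho_2=\sigma-\beta(R)$ on $(0,R]$, and $\rho_2$ is positive and decreasing on $[R,\infty)$. Adding the two parts proves (a).

(b) The density $\rho_1$ is a superposition of arcsine probability densities on $(0,s)$, so its mass is $\int_0^Mw$. For $T\ge R$ we have $\int_0^T\rho_2=\int_0^R(\sqrt{T^2-r^2}-T)\,d\beta(r)=O(R^{d+1}/T)$. Now let $T\to\infty$, and also take $T=M$.

(c) The arcsine density on $(0,s)$ has potential $2\log(s/2)+2\operatorname{arcosh}(x/s)\mathbf 1_{x>s}$. Hence $\rho_1$ contributes a constant plus
$$\psi(x)=2\int_0^{\min(x,M)}\operatorname{arcosh}(x/s)\,w(s)\,ds.$$
The bounds on $\psi$ follow from $\int_0^x\operatorname{arcosh}(x/s)\,ds=\pi x/2$. For $\rho_2$, fix $r$, truncate the integral at $T$, and substitute $y=\sqrt{t^2-r^2}$ in its first term. For real $\kappa$,
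$$\int_0^T\log|y^2+\kappa|\,dy=2T\log T-2T+\pi\sqrt{\kappa_+}+o(1).$$
The difference of the two terms therefore tends to $\pi\sqrt{(r^2-x^2)_+}$. The double integral converges absolutely, so we may integrate this against $d\beta(r)$. ∎

Note that $\Phi\ge0$, that $\Phi=0$ on $[R,\infty)$, and that $\Phi\ge cR^d$ on $[0,(1-\varepsilon)R]$.

### 3.2 Choosing nodes from the spectrum

Let $\mathcal N_\rho(t)=\int_0^t\rho$, and for $X\subset\Sigma$ let $\mathcal N_X(t)=|X\cap[0,t]|$.

**Lemma 3.4.** *There is a set $X$ with $\Sigma\cap[0,R]\subset X\subset\Sigma\cap[0,M]$ and $|\mathcal N_X-\mathcal N_\rho|\le CD$ on $[0,\infty)$. In particular $|X|=\alpha M/\pi+\mu+o(M)$.*

*Proof.* Take every frequency up to $R$. Then go through $\Sigma\cap(R,M]$ in increasing order, accepting $\xi$ when fewer than $\mathcal N_\rho(\xi)$ points have been taken so far.

On $[0,R]$ the bound follows from Lemma 3.3(a) and Weyl's law. For $R<t\le M$ we have $\mathcal N_X(t)\le\max(\mathcal N(R),\mathcal N_\rho(t)+1)\le\mathcal N_\rho(t)+CD$. For the reverse inequality, let $s$ be the last rejected frequency in $(R,t]$, or $s=R$ if there is none. Then
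$$\mathcal N_\rho(t)-\mathcal N_X(t)\le CD+\int_s^t\rho-\big(\mathcal N(t)-\mathcal N(s)\big).$$
Put $\bar\rho=\sup_{[R,\infty)}\rho$, and choose a constant $C_1\geq1$ with $W(C_1R)^{d-1}\ge\bar\rho$. If $t\le C_1R$, then $\rho\le\sigma+C$ on $[s,t]$, and Weyl's law bounds the right side by $CD$. If $t>C_1R$, then
$$\mathcal N(t)-\mathcal N(s)\ge Wt^{d-1}(t-s-C)_+\ge\bar\rho\,(t-s-C),$$
with the same result. Lemma 3.3(b) covers $t>M$. ∎

**Lemma 3.5.** *Let $U(\xi)=\sum_{t\in X\setminus\{\xi\}}\log|\xi^2-t^2|$. There is a number $U_0$ such that, uniformly in $\xi\in\Sigma$,*
$$|U(\xi)-U_0-\Phi(\xi)-\psi(\xi)|\le\varepsilon\xi+o(R^d).$$

*Proof.* Put $k_\xi(t)=\log^+|\xi-t|+\log^+(\xi+t)$. For $t\ge2\xi+2$ the function $k_\xi-k_0$ equals $\log(1-\xi^2/t^2)$. It therefore vanishes at infinity and has total variation $O(\log(2+\xi))$ on $[0,\infty)$. Integration by parts and Lemma 3.4 give
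$$\int k_\xi\,d(\mathcal N_X-\mathcal N_\rho)=\int k_0\,d(\mathcal N_X-\mathcal N_\rho)+O(D\log(2+\xi)),$$
and the integral on the right does not depend on $\xi$.

The difference $k_\xi(t)-\log|\xi^2-t^2|$ lies between $0$ and $2\log^+(1/|\xi-t|)$. Its integral against $|\rho|$ is $O(D)$ by Lemma 3.3(a). By Lemma 3.4 there are $O(D)$ points of $X$ within distance one of $\xi$. Each of them other than $\xi$ contributes $O(\log(2+\xi))$, by the separation in Assumption 3.1. The omitted term $k_\xi(\xi)$ has the same bound.

The total error is thus at most $CD\log(2+\xi)\le\varepsilon\xi+O(D\log D)$, and $D\log D=o(R^d)$. Lemma 3.3(c) completes the proof. ∎

### 3.3 The threshold

We first use $X$ for interpolation.

**Lemma 3.6.** *Let $\alpha=a-3\varepsilon>0$. Suppose that $m\ge|X|$, that $\Lambda\ge R$, and that either $\mu=0$ or $\Lambda\le(1-\varepsilon)M$. Then $\|(I-P_m)\Pi_{[0,(1-\varepsilon)R]}\|\le e^{-cR^d}$.*

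*Proof.* For a frequency $\eta\le(1-\varepsilon)R$ let
$$p(\lambda)=\prod_{t\in X\setminus\{\eta\}}\frac{\lambda-t^2}{\eta^2-t^2}.$$
The vector with components $p(\xi^2)g_\xi/g_\eta$, $\xi\le\Lambda$, lies in $\mathcal K_m$ and agrees with $e_\eta$ on $X$. Any other frequency $\xi\le\Lambda$ exceeds $R$, so Lemma 3.5 gives
$$\log|p(\xi^2)|=U(\xi)-U(\eta)-\log(\xi^2-\eta^2)\le(a-2\varepsilon)\xi-\Phi(\eta)+o(R^d).$$
Also $|g_\xi|\le Ce^{-(a-\varepsilon)\xi}$ and $|g_\eta|^{-1}\le e^{CR}$. Hence $\operatorname{dist}(e_\eta,\mathcal K_m)\le e^{-cR^d}\sum_{\xi\in\Sigma}e^{-\varepsilon\xi}$. The sum converges, and there are only $O(R^d)$ choices of $\eta$. ∎

For the lower bound we fill in the unused frequencies just above $R$. This concentrates a divided difference near $R$. Weights of this form are a standard obstruction to density of polynomials; see [8].

**Lemma 3.7.** *Let $m\le\Lambda^{3/2}$ be large, and take $\alpha=a+3\varepsilon$, $M=\min(m,\Lambda)$ and $\mu=m$. There are real weights $q_\xi$, $\xi\in\Sigma\cap[0,M]$, depending on $g$ only through $a$, such that $\max|q_\xi|=1$ and*
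$$\sum_\xi q_\xi\,p(\xi^2)=0\quad\text{if }\deg p<m,\qquad |q_\xi|\le e^{-(a+2\varepsilon)\xi-cR^d}\quad\text{if }|\xi-R|\ge3\varepsilon R.$$

*Proof.* Let $Z=(\Sigma\cap(R,(1+\varepsilon)R])\setminus X$. By Lemmas 3.3(a) and 3.4,
$$|Z|\ge\int_R^{(1+\varepsilon)R}(\sigma(t)-\sigma(R))\,dt-CD\ge cR^d.$$
The set $Y=X\cup Z$ has more than $m$ points. Put $q_\xi=\prod_{t\in Y\setminus\{\xi\}}(\xi^2-t^2)^{-1}$ on $Y$, and $q_\xi=0$ elsewhere. These are the weights of a divided difference of order at least $m$, which annihilates polynomials of degree less than $m$.

Let $A=(2\varepsilon+\varepsilon^2)R^2$ and fix $\eta\in Z$. Then $|\eta^2-t^2|\le A$ for $t\in Z$, so by Lemma 3.5
$$-\log|q_\eta|\le U_0+|Z|\log A+o(R^d).$$
If $\xi\in Y$ and $|\xi-R|\ge3\varepsilon R$, then $|\xi^2-t^2|\ge2A$ for $t\in Z$, because $\varepsilon<1/10$. Hence
$$-\log|q_\xi|\ge U_0+(a+2\varepsilon)\xi+|Z|\log(2A)-o(R^d).$$
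Subtract the two inequalities, and divide the weights by their largest modulus. ∎

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\theta<1$. There is $c>0$ such that the following hold for all sufficiently large $m$, uniformly in $m^{2/3}\le\Lambda\le\infty$, with $R_*$ given by (4).*

(i) *All frequencies below the threshold are captured:*
$$\|(I-P_m)\Pi_{[0,(1-\theta)R_*]}\|\le e^{-cR_*^d}.$$

(ii) *There is a unit vector $z$ in the span of the modes $\xi\le\Lambda$, orthogonal to $\mathcal K_m$, with*
$$\|z-\Pi_{[(1-\theta)R_*,(1+\theta)R_*]}z\|\le e^{-cR_*^d}.$$

*Proof.* For (i) take $\alpha=a-3\varepsilon$. Put $M=m/a$ if $m\le2a\Lambda$, and $M=\Lambda/(1-\varepsilon)$ otherwise. In both cases put $\mu=m-aM$. Then $0\le\mu\le M^{3/2}$ and $|X|=m-(a-\alpha/\pi)M+o(M)\le m$. Also $R=O(\Lambda^{1/2})$, so Lemma 3.6 applies.

For (ii) use Lemma 3.7. The vector $\sum_\xi q_\xi g_\xi^{-1}e_\xi$ is orthogonal to $\mathcal K_m$ and has norm at least $1/\|g\|$. Its components with $|\xi-R|\ge3\varepsilon R$ are at most $Ce^{-\varepsilon\xi-cR^d}$ in modulus. Normalise it to obtain $z$.

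For each choice of parameters,
$$\log M=\log\min(m,\Lambda)+O(1),\qquad \mu/M=(1+O(\varepsilon))\,m/\Lambda+O(1).$$
Comparing (4) with (5) gives $R/R_*=1+O(\varepsilon)+o(1)$, where the constant in $O(\varepsilon)$ depends only on $a$ and $d$. It remains to take $\varepsilon$ small in terms of $\theta$. ∎

**Corollary 3.9.** *In the setting of Theorem 3.8, every $b$ satisfies*
$$E_m\le\|b-\Pi_{[0,(1-\theta)R_*]}b\|+e^{-cR_*^d}\|b\|.$$
*If $b=z$, as happens for the source term $F=g-Lu_n+(t-t_n)z$, then the leading error in (3) equals that of ETD1 for every $S$.*

When $m\le\Lambda$, the threshold depends on $m$ only through $\log m$. Capturing all frequencies up to $R$ then takes $\exp((1+o(1))\Theta R^{d-1}/a)$ Arnoldi steps, although there are only about $WR^d$ such frequencies.

## 4. Using the threshold for reaction-diffusion equations

The vector $z$ was chosen to defeat the subspace. We now show that the same obstruction is typical for
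$$u_t=\nabla^2u+f(u),\qquad g=\nabla^2u+f(u),\qquad b=f'(u)g,\tag{7}$$
where $f$ is a real polynomial of degree at least two. The domain is a box $\Omega=\prod_{i=1}^d(0,l_i)$ with no-flow boundary conditions, the norm is that of $L^2(\Omega)$, and $\Lambda=\infty$. We suppose that $L=\nabla^2$ satisfies Assumption 3.1. By Appendix A this holds for almost all side lengths.

Write $\phi_\xi=\prod_i\cos(\pi k_ix_i/l_i)$ for the eigenfunction of frequency $\xi$. Fix $a>0$, and let $\mathcal A$ be the space of series $v=\sum\hat v_\xi\phi_\xi$ with $\|v\|_a=\sum e^{a\xi}|\hat v_\xi|<\infty$. The product $\phi_\xi\phi_\eta$ is an average of eigenfunctions with frequencies within $\eta$ of $\xi$, so $\mathcal A$ is a Banach algebra. Give $\mathcal D=\{v\in\mathcal A:Lv\in\mathcal A\}$ its graph norm.

Call a real state $\bar u\in\mathcal D$ *regular* if it is nonconstant and $L+f'(\bar u):\mathcal D\to\mathcal A$ is invertible. Regular states form an open set of real states. They are also dense: the embedding $\mathcal D\subset\mathcal A$ is compact, invertibility holds at some constant state, and the analytic Fredholm theorem applies on every line through that state.

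Fix a regular $\bar u$ and put $\bar g=L\bar u+f(\bar u)$. By the inverse function theorem there is a complex ball $\|g-\bar g\|_a<r$ on which $u$, $b$ and $(L+f'(u))^{-1}$ are bounded analytic functions of $g$, real for real $g$. We use the coordinates
$$\zeta_\xi=e^{a\xi}\hat g_\xi,\qquad B_\xi=e^{a\xi}\hat b_\xi.$$
The coordinates $\bar\zeta_\xi$ of $\bar g$ tend to zero, and the $B_\xi$ are uniformly bounded on the ball.

We need to know that the reaction couples every high mode to a nearby one.

**Lemma 4.1.** *If $r$ is small enough, then every sufficiently large $\xi\in\Sigma$ has a neighbour $\eta\in\Sigma$, with $0<|\eta-\xi|\le C$, such that $|\partial B_\xi/\partial\zeta_\eta|\ge c$ throughout the ball.*

*Proof.* The function $v=f'(\bar u)$ is continuous and nonconstant, so there are two sub-boxes on which its ranges are a positive distance apart. On a fixed sub-box, $\int\phi_\xi^2$ is bounded below independently of $\xi$, since each one-dimensional factor is positive and has a positive limit. Hence $\|(v-s)\phi_\xi\|\ge c_1>0$ for all $\xi$ and all real $s$.

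Choose a finite cosine sum $\tilde v$ with $\|(v-\tilde v)\phi_\xi\|\le c_1/2$ for all $\xi$. The product $\tilde v\phi_\xi$ involves a bounded number of frequencies, all within $C$ of $\xi$. The part of $v\phi_\xi$ at other frequencies has norm at most $c_1/2$. So one of these frequencies $\eta\ne\xi$ satisfies $|\int v\phi_\xi\phi_\eta|\ge c$. For small $r$ this remains true, with a smaller $c$, when $v$ is replaced by $f'(u)$.

With $J=L+f'(u)$, the derivative of $b$ with respect to $g$ in the direction $\phi_\eta$ is
$$f'(u)\phi_\eta+f''(u)\,g\,J^{-1}\phi_\eta.$$
Since $|\xi-\eta|\le C$, the first term contributes at least $c$ in modulus to $\partial B_\xi/\partial\zeta_\eta$. The second contributes $O(\eta^{-2})$, because $J^{-1}\phi_\eta=\eta^{-2}\big(J^{-1}(f'(u)\phi_\eta)-\phi_\eta\big)$. ∎

We now define the random family. Put $s_\xi=(1+\xi)^{-d-1}$, and fix any $\gamma>0$ with $\gamma\sum s_\xi\le r/4$. Choose the coordinates independently, with
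$$\zeta_\xi\ \text{ uniform on }\ [\bar\zeta_\xi-\gamma s_\xi,\ \bar\zeta_\xi+\gamma s_\xi].\tag{8}$$
This determines a state $u_n$ near $\bar u$. Its even periodic extension is analytic, so the solution starting from it is smooth for a short time and Section 2 applies.

We shall use Cartan's estimate [15, Chapter I, Theorem 11]. Let $h$ be analytic on $|\zeta|\le2e\varrho$ with $h(0)=1$ and $|h|\le H$, and let $0<\tau<1$. Then on $|\zeta|\le\varrho$, outside a family of discs whose radii sum to at most $4\tau\varrho$,
$$\log|h(\zeta)|\ge-\Big(2+\log\frac{3e}{2\tau}\Big)\log H.\tag{9}$$

**Theorem 4.2.** *Consider (7), with $\deg f\ge2$, on a box of dimension $d\ge2$ that satisfies Assumption 3.1. Let $\bar u$ be regular and let the state be drawn from (8). Then, almost surely,*
$$\log E_m=-(1+o(1))\,a\,\Big(\frac{a\log m}\Theta\Big)^{1/(d-1)}\qquad\text{as }m\to\infty.$$

*Proof.* For an integer $k\ge1$, a union bound shows that with probability $1-O(k^{-2})$,
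$$|\zeta_\xi|\ge\gamma k^{-2}s_\xi^2\quad\text{for all }\xi\in\Sigma.\tag{10}$$
Almost surely (10) holds for some $k$, and so Assumption 3.2 holds. Since $b\in\mathcal A$, we have $\|b-\Pi_{[0,t]}b\|\le Ce^{-at}$. The upper bound now follows from Corollary 3.9.

For the lower bound, fix $\varepsilon$ and take $m=2^k$ with $k$ large. The weights $q_\xi$ of Lemma 3.7 are not random, and $R\asymp k^{1/(d-1)}$. Choose $\xi_0$ with $|q_{\xi_0}|=1$, so that $|\xi_0-R|<3\varepsilon R$. Put
$$z=\sum_\xi\frac{q_\xi e^{a\xi}}{\zeta_\xi}\,\frac{\phi_\xi}{\|\phi_\xi\|^2},\qquad \Psi=\langle z,b\rangle=\sum_\xi\frac{q_\xi B_\xi}{\zeta_\xi}.$$
Then $z\perp\mathcal K_m$, so $E_m\ge|\Psi|/\|z\|$. On the event (10), Lemma 3.7 gives
$$\sum_{\xi\ne\xi_0}\frac{|q_\xi|}{|\zeta_\xi|}\le k^C,\qquad \|z\|\le k^Ce^{a(1+3\varepsilon)R}.\tag{11}$$

It remains to exclude cancellation in $\Psi$. We do this using its pole at $\zeta_{\xi_0}=0$. For large $k$, replacing $\zeta_{\xi_0}$ by any complex number of modulus at most $r/2$ keeps $g$ in the ball. Let $B^0$ be the value of $B_{\xi_0}$ when $\zeta_{\xi_0}$ is replaced by zero, and let $\eta$ be the neighbour of $\xi_0$ from Lemma 4.1. As a function of $\zeta_\eta$, $B^0$ is real and monotone, with slope at least $c$ in modulus. So with probability $1-O(k^{-2})$,
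$$|B^0|\ge k^{-2}s_\eta\ge k^{-C}.\tag{12}$$

Now fix all coordinates except $\zeta_{\xi_0}$, at values that satisfy (12) and their inequalities in (10). The function $h(\zeta_{\xi_0})=\zeta_{\xi_0}\Psi$ is analytic on $|\zeta_{\xi_0}|\le r/2$. It is bounded by $k^C$ because of (11), and $|h(0)|=|B^0|\ge k^{-C}$. Apply (9) to $h/h(0)$ with $\varrho=r/(4e)$ and $\tau=k^{-2}s_{\xi_0}$. For large $k$ the interval (8) for $\zeta_{\xi_0}$ lies in $|\zeta|\le\min(\varrho,1)$, and the exceptional discs cover a fraction $O(k^{-2})$ of it. Outside them,
$$|\Psi|\ge|h|\ge e^{-C\log^2k}=e^{-o(R)}.$$

All the failure probabilities are summable in $k$. By the Borel-Cantelli lemma and (11), almost surely
$$\log E_{2^k}\ge-(a(1+3\varepsilon)+o(1))R.$$
Since $E_m$ is nonincreasing and $R_*(2m)/R_*(m)\to1$, it follows that $\liminf_m\,(\log E_m)/R_*\ge-a-O(\varepsilon)$. Let $\varepsilon\to0$ along a sequence. ∎

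Regular states are dense and $\gamma$ may be arbitrarily small. The states obeying this law are therefore dense among the real states in $\mathcal D$.

## 5. Examples

### 5.1 Allen-Cahn in two and three dimensions

Take $f(u)=u-u^3$, the reaction used in the first experiment of [6]. For $d=2$ we have $W=|\Omega|/(4\pi)$ and $\Theta=|\Omega|/2$. For $d=3$ we have $W=|\Omega|/(6\pi^2)$ and $\Theta=|\Omega|/8$. Under the hypotheses of Theorem 4.2 we obtain the following, where $\mathrm{tol}\to0$.

| $d$ | Floor $E_m$ | Least $m$ with $E_m\le\mathrm{tol}$ |
|---|---|---|
| 2 | $m^{-2a^2/\lvert\Omega\rvert+o(1)}$ | $\mathrm{tol}^{-\lvert\Omega\rvert/(2a^2)+o(1)}$ |
| 3 | $\exp\big(-(1+o(1))\sqrt{8a^3\log m/\lvert\Omega\rvert}\big)$ | $\exp\big((1+o(1))\lvert\Omega\rvert\log^2(\mathrm{tol})/(8a^3)\big)$ |

For example, on a rectangle of unit area with $a=0.1$, the floor decays like $m^{-0.02+o(1)}$. In three dimensions it decays more slowly than every power of $m$. By Lemma 2.1, raising $S$ beyond $\|b\|/E_m$ gains at most a further factor $\sqrt2$.

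Some separation of the eigenvalues is needed for $E_m\to0$. The projection of $\mathcal K_m$ onto an eigenspace has dimension at most one. On a square, therefore, $E_m$ stays bounded away from zero as soon as $b$ and $g$ have linearly independent components in one eigenspace.

### 5.2 One space dimension

The Allen-Cahn experiment in [6] is one-dimensional, and there the subspace behaves much better. After scaling, take $\Omega=(0,\pi)$, so that $\Sigma=\{0,1,2,\dots\}$.

**Lemma 5.1.** *In one dimension, with $\Lambda=\infty$ and under Assumption 3.2, $\|(I-P_m)\Pi_{[0,cm]}\|\le e^{-cm}$ for some $c>0$ and all large $m$. Hence $E_m$ decays geometrically for $b\in\mathcal A$.*

*Proof.* Let $R$ be a large integer and let $j\le R/2$ be a frequency. Let $p_0$ be the Lagrange polynomial for the nodes $0^2,\dots,R^2$ with $p_0(j^2)=1$. Its denominator has modulus at least $\frac12(R-j)!\,(R+j)!\ge\frac12(R!)^2$. So for $x>R$,
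$$|p_0(x^2)|\le2x^{2R}/(R!)^2\le e^{CR+ax/4}.$$

For $1\le i\le k$, let $T_i$ be the Chebyshev polynomial of degree $\lceil\varepsilon2^iR\rceil$ for the interval $[R^2,4^iR^2]$, with maximum one there. Then $|T_i(j^2)|\ge\frac12e^{\varepsilon R}$, while $\log|T_i(x^2)|\le4\varepsilon2^iR\log(3x/(2^iR))$ for $x>2^iR$. The sum of these last bounds over $i$ is at most $C_0\varepsilon x$, with $C_0$ absolute.

Take $\varepsilon=a/(4C_0)$ and $p=p_0\prod_iT_i/T_i(j^2)$. Then $|p(x^2)|\le2^ke^{(C-k\varepsilon)R+ax/2}$ for $x>R$, and so
$$\|p(-L)g/g_j-e_j\|\le2^ke^{(C-k\varepsilon)R},$$
with $C$ independent of $k$. Fix $k$ with $k\varepsilon\ge C+1$. The degree of $p$ is then $O(R)$, so we may take $R$ proportional to $m$. ∎

### 5.3 A rational Krylov subspace

The slow rates of Section 5.1 are due to the use of polynomials in $L$. Inverting an elliptic operator is known to give fast convergence of the Lanczos method [16], and the same is true here.

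**Lemma 5.2.** *Under Assumptions 3.1 and 3.2, with $\Lambda=\infty$ and $m$ large, every $e_\eta$ with $\eta\le T=c(m/\log m)^{1/d}$ is within $2^{-m/3}$ of $\mathcal K_m((I-L)^{-1},g)$.*

*Proof.* Interpolate in the variable $(1+\xi^2)^{-1}$ at the $m$ lowest frequencies $t$. At every higher frequency, the Lagrange polynomial of $\eta$ has modulus at most $\prod_{t\ne\eta}(1+\eta^2)/|t^2-\eta^2|$. The factors with $t\ge2T$ are at most $1/2$. The other $O(T^d)$ factors are at most $T^C$. For small $c$ the product is at most $2^{-m/2}$, and $\|g\|/|g_\eta|\le e^{CT}$. ∎

For $b\in\mathcal A$, the distance to this subspace is thus at most $\exp(-c(m/\log m)^{1/d})$.

## 6. Conclusions

We have found how far recycled substeps can reduce the leading local error of ETD1 for diffusion operators with separated eigenvalues and analytic data. In dimension $d\ge2$ the Krylov subspace captures frequencies up to the sharp threshold (4). For nonlinear polynomial reactions on almost every box, with the random states (8), this determines $\log E_m$ including its leading constant. The floor decays algebraically in two dimensions and more slowly than any power in three, in contrast to geometric decay in one.

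These limits hold for any update from the recycled subspace. Larger gains must therefore come from leaving it, as the corrector of [6] does, or from generating it differently, as in Section 5.3. Our results assume exact arithmetic and are asymptotic in $m$. We have not treated the global error, or advection terms that make $L$ non-normal.

## Appendix A. The spectrum of a box

The no-flow Laplacian on $\prod_i(0,l_i)$ has frequencies given by $\xi^2=\pi^2\sum_ik_i^2y_i$, where $k\in\mathbb N_0^d$ and $y_i=l_i^{-2}$. Comparing the number of lattice points with the volume gives Weyl's law as stated in Assumption 3.1. The constant is $W=\omega_d|\Omega|/(2\pi)^d$, where $\omega_d$ is the volume of the unit ball.

For $0\ne n\in\mathbb Z^d$, the points $y$ of a fixed bounded set with $|n\cdot y|<|n|^{-d}$ have measure $O(|n|^{-d-1})$. This is summable in $n$, and each hyperplane $n\cdot y=0$ has measure zero. So for almost every $y$ there is $c>0$ with $|n\cdot y|\ge c|n|^{-d}$ for all $n\ne0$.

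For distinct indices $k,k'$ take $n_i=k_i^2-k_i'^2$. If their frequencies satisfy $|\xi-\xi'|\le1$, then $|n|\le C(1+\xi)^2$, and hence
$$|\xi-\xi'|=\frac{\pi^2|n\cdot y|}{\xi+\xi'}\ge c(1+\xi)^{-2d-1}.$$
Thus Assumption 3.1 holds for almost all side lengths. An explicit example is any rectangle with $l_1/l_2=2^{1/4}$, since $|n_1+\sqrt2\,n_2|\ge|n_1-\sqrt2\,n_2|^{-1}$ for every nonzero integer pair.
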